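# The Switching Cost of Hidden Arm Preferences in Bandit Matching Markets with Near Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in matching markets with $N$ players, $K\ge N$ arms and player-specific metric switching costs, where the arms' rankings are revealed only by whom they accept. Recent work bounds the cost of exploration in this setting by $O(\gamma)$ traveling salesman tours per phase, where $\gamma$ measures how much the players' costs differ. We show that the hidden rankings carry a separate cost, and we determine it for markets with near ties. An expected budget of $O(\min\{\gamma,\sqrt K\})$ tours per player gives $\tilde O(T^{2/3})$ regret against the best fraction of the player-optimal stable reward that is attainable under small errors in the means. This budget is optimal. For $N=K$ an even square, a small constant multiple of it forces linear regret against the fraction $0.8$ on markets where $0.99$ is attainable. With unrestricted heterogeneity and any budget between $O(\log^6K)$ and $K^{1/2-\delta}$ tours, for fixed $\delta>0$, the best fraction that can be guaranteed on such markets is $\Theta(1/\log K)$. The lower bounds apply to centralized randomized algorithms and use gaps that shrink with the horizon $T$.

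## 1 Introduction

In a bandit matching market, players learn their preferences by repeatedly proposing to arms, and each arm accepts its favorite proposer (Liu et al., 2020). Anonymous (n.d.) charges the players for changing partners. With unit costs, $2K$ switches give $\tilde O(T^{2/3})$ regret against an $\alpha$-fraction of the player-optimal stable reward. The fraction comes from an offline oracle, and the oracle of Lin et al. (2024) has $\alpha=\Theta(1/\log N)$. With player-specific costs, Anonymous (n.d.) schedules exploration along collision-free tours and loses a factor $O(\gamma)$.

That analysis prices exploration only. The oracle also needs the arms' rankings, and an arm compares two players only when both propose to it in the same round. Exploration keeps the players apart, whereas learning the rankings requires them to meet. When the players have different metrics, a convenient sequence of meetings for one can be very expensive for another.

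We ask how far the fraction $\alpha$ and the factor $\gamma$ can be improved once these meetings are paid for. Budgets are measured in optimal tours, and $\kappa=\min\{\gamma,\sqrt K\}$. For metric costs and hidden rankings we prove the following.

- **Lower bound.** Let $N=K$ be an even square. With $B$ tours in expectation, $1\le B\le\kappa/16$, no algorithm guarantees more than an $O(1/\log(\kappa/B))$ fraction. This holds even on markets with near ties where $0.99$ is attainable and the players' optimal tours are already collision-free. With $B\le10^{-6}\kappa$, the fraction $0.8$ is out of reach.
- **The threshold is tight.** All rankings can be learned with $O(\kappa)$ tours per player in expectation, with no logarithmic loss. This budget achieves the attainable fraction (Definition 2) of every market.
- **The fraction below the threshold is tight.** A hard budget of $O(\log^6N)$ tours achieves $\alpha=\Omega(1/\log N)$ for every $\gamma$. This matches the lower bound when $\gamma\ge\sqrt K$ and $B\le K^{1/2-\delta}$.

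For preference gap $\Delta$ we also obtain exact regret $O(K\log T/\Delta^2+NK\log K)$ with $O(\min\{\gamma,\sqrt N\}+\log T)$ tours. We do not prove that this last budget is optimal.

## 2 Related Work

Switching budgets for a single player, including their connection to Hamiltonian paths, are studied by Simchi-Levi & Xu (2023). In matching markets, Kong & Li (2023) obtain player-optimal regret $O(K\log T/\Delta^2)$ with free switching. Anonymous (n.d.) introduces the cost model that we use.

Lin et al. (2024) study ties with known arm rankings. They prove that the worst-case attainable fraction is $\Theta(1/\log N)$, and they allow oracles whose fraction depends on the instance. We borrow two of their ideas. The tree in Section 4 adapts their recursive hard instance, and the counting step in Appendix A.4 adapts their analysis of duplicated arms. Their obstruction is that no good allocation exists. In our markets an almost perfect allocation exists, but finding it is expensive.

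Hidden preferences have also been studied in query models. Gonczarowski et al. (2019) embed set disjointness in stable marriage, and our hidden bits follow the same disjointness pattern. Bampis et al. (2024) give competitive bounds for comparison and set queries when one side is hidden. These works count bits or queries, whereas the price of our comparisons depends on the order in which they are made. Wang (2026) studies the head movement needed to sort one list. We sort many lists at once and bound the travel of every participant. Inserting items into a sorted random sample goes back to Frazer & McKellar (1970).

**Table 1:** Fractions achieved with $\tilde O(T^{2/3})$ regret, and fractions ruled out. The lower bounds take $N=K$ an even square and hold on markets where $0.99$ is attainable.

| | Setting | Budget | Fraction |
|---|---|---|---|
| Lin et al. (2024) | known rankings | none | $\Omega(1/\log N)$ |
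| Anonymous (n.d.) | unit costs | $2K$ switches | $\Omega(1/\log N)$ |
| Theorem 5.2(b) | metrics, hidden rankings | $O(\log^6N)$ tours | $\Omega(1/\log N)$ |
| Theorem 5.2(a) | metrics, hidden rankings | $O(\kappa)$ tours, expected | attainable fraction |
| Corollary 4.2(a) | metrics, hidden rankings | $1\le B\le10^{-6}\kappa$ tours | below $0.8$ |
| Corollary 4.2(b) | metrics, hidden rankings | $1\le B\le\kappa/16$ tours | $O(1/\log(\kappa/B))$ |

## 3 Preliminaries

A market $(\mu,\pi)$ has $2\le N\le K$. Player $i$ has mean $\mu_{i,a}\in(0,1]$ for arm $a$. The matrix $\mu$ is *strict*, meaning that the entries of each row are distinct. The profile $\pi$ gives each arm a strict ranking of the players. We write $m^*=m^*(\mu,\pi)$ for the player-optimal stable matching (Gale & Shapley, 1962). The gap $\Delta$ is the smallest difference between two of any player's top $\min\{N+1,K\}$ means.

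In each of $T\ge2$ rounds, a coordinator tells every player to propose to one arm or to stay idle. Each arm accepts its highest-ranked proposer. An accepted player receives a 1-subgaussian reward $X_i(t)$ with the corresponding mean, and all other players receive $0$. The coordinator sees all acceptances and rewards, but is given neither $\mu$ nor $\pi$.

Player $i$ has a known metric $c_i$ on the arms. It pays $c_i(a,b)$ when it is accepted by $b$ and its previous acceptance was by $a$. Rejections and idle rounds are free. This is how we read the convention of Anonymous (n.d.) that passing through the unmatched state costs the same as a direct switch. Our upper bounds remain valid if rejected proposals are charged too.

Let $C_i$ be the total payment of player $i$, and let $H_i$ be the length of its shortest Hamiltonian circuit. Paying *$B$ tours* means $C_i\le BH_i$. The heterogeneity parameter $\gamma\ge1$ satisfies $c_i(a,b)\le\gamma\,c_{i'}(a,b)$ for all players and arms. Finally, $\mathrm{OPT}_{\rm par}\ge\sum_iH_i$ is the least total length of $N$ synchronous Hamiltonian circuits that never collide.

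**Definition 1 ($\alpha$-fraction regret).** Let
$$Reg_i^\alpha(T)=\alpha T\mu_{i,m_i^*}-\mathbb E\sum_{t=1}^TX_i(t).$$
The player-optimal stable regret is $Reg_i=Reg_i^1$.

**Definition 2 (Attainable fraction).** The *share* $s_i^\varepsilon(\mu,\pi)$ is the supremum of $\nu_{i,m_i^*(\nu,\pi)}$ over strict $\nu\in(0,1]^{N\times K}$ with $\|\nu-\mu\|_\infty\le\varepsilon$. The *attainable fraction* $\alpha_\varepsilon(\mu,\pi)$ is the largest $\alpha\le1$ for which some distribution over matchings gives every player $i$ an expected $\mu$-value of at least $\alpha s_i^\varepsilon(\mu,\pi)$.

The share is essentially that of Lin et al. (2024). The attainable fraction is the best ratio for an oracle that knows $\pi$ and must serve all means within $\varepsilon$ of $\mu$. It is non-increasing in $\varepsilon$.

## 4 Lower Bound

Let $N=K$ be the square of an even integer. Fix an integer $d\ge1$ with $M:=(d+1)2^d\le K/8$, and put $n=\lfloor K/(8M)\rfloor$.

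We first describe a market with ties and incomplete lists. Each player lists some arms, grouped into at most three indifference classes. A matching on listed pairs is *weakly stable* if no listed pair would both gain strictly by matching with each other.

**Modules.** A module has $n$ teams and $n$ stations. Team $k$ has players $p_k,p'_k,q_k$ and three arms called its *homes*. Station $j$ has arms $a_j,b_j,e_j$ and a *resident* $r_j$. There is one further arm $z$. The module is attached to a set $G$ of outside arms. The lists are as follows, with braces denoting indifference.

| Players | List |
|---|---|
| three selectors | $\{$all homes$\}$ |
| $n-1$ $b$-guards | $\{b_1,\dots,b_n\}$ |
| $n-1$ $e$-guards | $\{e_1,\dots,e_n\}$ |
| $r_j$ | $e_j\succ b_j\succ a_j$ |
| $p_k$ | $\{$homes of $k\}\succ\{a_1,\dots,a_n\}\succ G$ |
| $p'_k$ | $\{$homes of $k\}\succ\{b_1,\dots,b_n\}\succ G$ |
| $q_k$ | $\{$homes of $k\}\succ\{a_1,\dots,a_n,b_1,\dots,b_n\}\succ z$ |

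The players $p_k$ and $p'_k$ are called *P-players*, and they are indifferent within $G$. A home of team $k$ ranks the selectors first, then $q_k,p'_k,p_k$ in this order. Among the players who list it, a station arm ranks guards first, then its resident, then team members by team index.

Two bits are hidden in each *cell* $(k,j)$:

- $x_{kj}=1$ if $a_j$ prefers $p_k$ to $q_k$;
- $y_{kj}=1$ if $b_j$ prefers $p'_k$ to $q_k$.

The cell is a *witness* if both bits are $1$. Throughout the construction, all other ranking choices are fixed arbitrarily and may be announced.

**The tree.** Take a complete binary tree of height $d$ whose $2^d$ leaves are arms, called *goods*. For a node $v$ of height $h$, let $G_v$ be the set of $2^h$ goods below it. The node has $2^h$ modules attached to $G_v$. It also has $2^{h-1}$ *claimants* if $h\ge1$, and one claimant if $h=0$. The claimants list $G_v$ as a single class. A good ranks players from higher nodes first, and within a node it ranks P-players above claimants.

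There are $M$ modules, each with $6n+1$ players and $6n+1$ arms. There are $(d+2)2^{d-1}\le M$ claimants. So at most $8Mn\le K$ players and arms are used, and we pad both sides to $K$ with dummies that belong to no listed pair.

A profile $\pi$ is *planted* if, for some root-to-leaf path, every module on the path has a witness and no other module has one.

**Means.** Fix $\eta\in(0,1/2]$. Let $U_{i,a}=1-r\eta/4$ if $a$ is in the $r$-th class of $i$, and let $U_{i,a}=\eta/2$ if $a$ is unlisted. Each arm ranks the players who do not list it last. The family $\mathcal F$ consists of all $(\mu,\pi)$ with $\pi$ planted and $\mu$ strict with $\|\mu-U\|_\infty\le\eta^2/20$. Rewards are Gaussian with unit variance.

**Costs.** Place the arms on a $\sqrt K\times\sqrt K$ grid. A *row player* pays $1$ to move within a row and $\kappa$ to change rows. A *column player* is defined in the same way with columns. All P-players are row players, and all players $q_k$ are column players. The other players are assigned so that each type has $K/2$ members.

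### 4.1 Theoretical Analysis

**Theorem 4.1.** *For $N,K,d,M,\eta$ as above and any $\gamma\ge1$, the costs have heterogeneity at most $\gamma$ and satisfy $\mathrm{OPT}_{\rm par}=\sum_iH_i$. Moreover:*

*(a) Every market in $\mathcal F$ has $\alpha_\varepsilon(\mu,\pi)\ge1-\eta$ for all $\varepsilon\le\eta^2/20$.*

*(b) Let $B\ge1$, and let $T$ be any horizon. Suppose that an algorithm satisfies $\mathbb E\sum_iC_i\le B\cdot\mathrm{OPT}_{\rm par}$ on every market with these costs. Then some market in $\mathcal F$ has a player $i$ with $\mu_{i,m_i^*}\ge1-\eta$ and*
$$\frac1T\,\mathbb E\sum_{t=1}^TX_i(t)\le\frac2{d+2}+\frac{6144\,M^2B}{\kappa}+\eta .$$

**Corollary 4.2.** *Let $N=K$ be an even square, and let $\gamma,B\ge1$. In each case below there are metrics of heterogeneity at most $\gamma$ such that every algorithm with expected total cost at most $B\cdot\mathrm{OPT}_{\rm par}$ has $\max_iReg_i^\alpha(T)=\Omega(\alpha T)$ on some market with $\alpha_\varepsilon\ge0.99$. Here $\varepsilon>0$ does not depend on $T$.*

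*(a) $B\le10^{-6}\kappa$ and $\alpha\ge0.8$.*

*(b) $B\le\kappa/16$ and $\alpha\ge C/\log(\kappa/B)$, for an absolute constant $C$.*

**Remark 4.1.** The bound constrains the expected total cost, so it also covers hard budgets for individual players. Since $\mathrm{OPT}_{\rm par}=\sum_iH_i$, no improvement in exploration schedules can avoid it. The hidden rankings are the only obstacle: a coordinator that was told $\pi$ could play one fixed matching on $\mathcal F$, never switch, and have $Reg_i(T)\le\eta T$ for every $i$.

## 5 Learning the Rankings Within a Budget

Fix for each player a tour of length $L_i\le\frac32H_i$ (Christofides, 1976). Draw it as a circle of circumference $1$, with arm $a$ at position $\varphi_i(a)$ in proportion to tour length. Each player moves a *marker* on its circle and proposes only to an arm at the marker. By symmetry and the triangle inequality, it pays at most $L_i$ times the distance traveled by the marker.

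A *comparison* is a round in which exactly two players propose, both to the same arm.

### 5.1 Learning Complete Rankings

A *search* $(i,a,\mathcal L)$ asks for the position of player $i$ in a list $\mathcal L$ of other players whose order at $a$ is known. Binary search would prescribe each comparison partner. We instead accept any partner from the middle half of the remaining candidates. Lemma A.3 shows that a choice among $u$ partners reduces the main travel term by a factor $\sqrt u$. The costs of the stages of the search then form a geometric series.

**Algorithm 1: Rank learning**

*Input:* a set $E_0$ of (player, arm) pairs, with at most $D$ pairs per player, where $D\ge N$.

1. Put $J=\lceil\log_2D\rceil$. For $j=1,\dots,J$, form $E_j$ by keeping each pair of $E_{j-1}$ independently with probability $1/2$. Put $E_{J+1}=\emptyset$.
2. For $j=J,J-1,\dots,0$, run the following two groups of searches, each scheduled by Lemma A.4.
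   - (i) For every $(i,a)\in E_j\setminus E_{j+1}$, search for $i$ in $a$'s ranking of its $E_{j+1}$-players.
   - (ii) Whenever step (i) places two players $i,i'$ in the same gap of the ranking of $a$, run the search $(i,a,\{i'\})$.

### 5.2 A Logarithmic Fraction from Partial Rankings

With a smaller budget, we learn each ranking only around the players tentatively assigned to that arm. Our knowledge of an arm is an ordered partition of the players into *blocks*, initially a single block. Comparing a *pivot* with every other player at the arm splits the pivot's block into the players above it, the pivot itself, and the players below it. Levels prevent any player from serving as pivot too often.

**Algorithm 2: Allocation from partial rankings**

*Input:* estimates $\hat\mu$ and an accuracy $\varepsilon$. Put $\Lambda=\lceil\log_{4/3}(2N)\rceil$ and $\Gamma=16\Lambda^2$, and set $v_i=-\infty$ for all $i$.

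1. For each epoch $t=1,\dots,\Lambda$, do the following.
   - (i) Call $a$ *acceptable* to $i$ if $\hat\mu_{i,a}>v_i+2\varepsilon t$. Reset all pivot counts to zero. A player's *level* is always $\lfloor\text{count}/(2\Gamma)\rfloor$.
   - (ii) Run $\Gamma$ trials, each with three steps.
     - Order the players within each block arbitrarily. Using these rankings and $\hat\mu$, compute offline a stable assignment on acceptable pairs in which each arm has capacity two. Call the assigned players *holders*.
     - For each holder $h$ in turn, say at arm $a$, draw a pivot for $a$ uniformly from the players in $h$'s block whose level is at most that of $h$. Increase the pivot's count by one.
     - Perform the comparisons for all pivots and refine the blocks.
   - (iii) Select one of the $\Gamma$ trials uniformly. Each holder $i$ of that trial takes its arm $a$ as its *award*, replacing any earlier award, and sets $v_i=\hat\mu_{i,a}$.
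2. Give each awarded arm to a uniformly random player among those whose award it is.

### 5.3 Theoretical Analysis

**Theorem 5.1.** *Suppose that each player designates at most $D$ arms, where $D\ge N$. Every arm's ranking of the players who designate it can be learned without error in $O(ND\log D)$ expected rounds, with either of the following guarantees.*

*(a) Every player pays $O(\gamma)$ tours.*

*(b) For every $\lambda\ge0$, with probability at least $1-e^{-\lambda}$ every player pays $O(\sqrt D+\sqrt\lambda\log D)$ tours. In particular, each pays $O(\sqrt D)$ tours in expectation.*

**Theorem 5.2.** *For arbitrary metric costs there are algorithms with the following guarantees for every market and every player.*

*(a) The player pays $O(\kappa)$ tours in expectation. For $\varepsilon_T=5(K\log T/T)^{1/3}$ and $\alpha=\alpha_{\varepsilon_T}(\mu,\pi)$,*
$$Reg_i^\alpha(T)=O\big((K\log T)^{1/3}T^{2/3}+NK\log K\big).$$

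*(b) The player always pays $O(\log^6N)$ tours. For $\alpha=1/(4\lceil\log_{4/3}(2N)\rceil)$,*
$$Reg_i^\alpha(T)=O\big((K\log T)^{1/3}T^{2/3}+N^2\log^3N\big).$$

*(c) The player always pays $O(\min\{\gamma,\sqrt N\}+\log T)$ tours, and*
$$Reg_i(T)=O(K\log T/\Delta^2+NK\log K).$$

Since $\varepsilon_T\to0$, part (a) matches Corollary 4.2(a) up to a constant factor in the budget. We make no claim about the running time of its offline optimization.

**Remark 5.1.** Finding $m^*$ by actual Gale–Shapley proposals can cost $\Omega(N)$ tours even when $\gamma=1$. Take players and arms $0,\dots,n$ with $n$ even. Player $i$ ranks the arms $i,i+1,\dots,i+n-1$ modulo $n$, and ranks arm $n$ last. For $0\le s<n(n+1)$, give the pair (player $s\bmod(n+1)$, arm $s\bmod n$) the label $s$, and let arms prefer larger labels. After the first round, each proposal to an arm below $n$ displaces the current holder. Thus every player is accepted by at least $n-1$ consecutive arms of its list. If switching costs $1$ between arms of opposite parity and $1/K$ otherwise, then $C_i\ge n-2$ while $H_i\le3$.

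## 6 Conclusion

With metric costs, hidden rankings and near ties, the worst-case budget needed to reach a market's attainable fraction is $\Theta(\min\{\gamma,\sqrt K\})$ tours in expectation. For unrestricted heterogeneity, the logarithmic fraction cannot be improved in order by any budget polynomially below $\sqrt K$. Our hard markets have very small gaps. It remains open whether a polynomial number of tours is also necessary when $\Delta$ is fixed and $T\to\infty$.

## References

Anonymous. Bandit learning in matching markets with switching cost. Manuscript under review, n.d.

E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, and A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. *APPROX*, 2024. arXiv:2407.10170.

N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.

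W. D. Frazer and A. C. McKellar. Samplesort: A sampling approach to minimal storage tree sorting. *Journal of the ACM*, 17(3), 1970.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.

Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum. A stable marriage requires communication. *Games and Economic Behavior*, 118, 2019.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2), 1994.

S. Lin, S. Mauras, N. Merlis, and V. Perchet. Stable matching with ties: Approximation ratios and learning. arXiv:2411.03270, 2024.

L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. *Management Science*, 69(12), 2023.

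S. Wang. The movement complexity of sorting. arXiv:2611.01157, 2026.

## A Proofs

### A.1 Proof of Theorem 4.1

**The costs.** The two cost functions are metrics, and their ratio is at most $\kappa\le\gamma$. Every circuit changes rows at least $\sqrt K$ times. So the circuit that sweeps the rows in alternating directions is optimal for a row player, and the same holds for columns. Hence
$$H_i=K-\sqrt K+\kappa\sqrt K\le2K.$$

Since $\sqrt K$ is even, both circuits alternate between the two checkerboard colors, including on the closing step. Start the row players on the $K/2$ black arms and the column players on the $K/2$ white arms. Players of the same type have different offsets on one circuit, and players of different types are always on different colors. Therefore $\mathrm{OPT}_{\rm par}=\sum_iH_i\le2K^2$.

**The market.** Let $I(k,j)$ be the following perfect matching of a module:

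- the selectors take the homes of team $k$, and all other teams stay at home;
- the guards take $b_l$ and $e_l$ for $l\ne j$;
- $r_j$ takes $e_j$, and $r_l$ takes $a_l$ for $l\ne j$;
- $p_k,p'_k,q_k$ take $a_j,b_j,z$, respectively.

**Lemma A.1.** *If $(k,j)$ is a witness, no player of the module belongs to a blocking pair of $I(k,j)$. If the module has no witness, every weakly stable matching leaves one of its P-players without an arm of the module.*

*Proof.* In $I(k,j)$, only team $k$ and the residents $r_l$ with $l\neq j$ miss their first class. These residents prefer only guarded arms, and $p_k,p'_k$ prefer only homes held by selectors. Every arm that $q_k$ prefers is held by a selector, a guard or a resident, except for $a_j$ and $b_j$. At a witness, these two arms prefer their holders to $q_k$.

For the second claim, take a weakly stable matching in which all P-players hold arms of the module. All guards are matched, so exactly one arm $b_j$ and one arm $e_{j'}$ are unguarded. Each resident holds its best unguarded arm. The station arms left for the teams are therefore $\{a_j,a_{j'}\}$ if $j\ne j'$, and $\{a_j,b_j\}$ if $j=j'$.

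All three selectors are matched as well. If $s$ of them occupy homes of team $k$, then exactly the first $s$ of $p_k,p'_k,q_k$ are without a home. Unless all selectors choose the same team, three P-players need the two remaining station arms, which is impossible.

So all three members of one team $k$ are without a home. Since $p'_k$ needs a $b$-arm, we have $j=j'$, and $p_k,p'_k$ hold $a_j,b_j$. Player $q_k$ strictly prefers both of these arms to its outcome. Stability forces $x_{kj}=y_{kj}=1$. ∎

If $\|\nu-U\|_\infty\le\eta^2/10$, then $\nu$ respects the order of the classes. Its listed values lie in $[1-\eta,1]$, and its unlisted values lie in $(0,0.6\eta]$. The listed pairs of any stable matching of $(\nu,\pi)$ therefore form a weakly stable matching.

For a planted $\pi$, define the *path assignment* of the goods. The claimants of each internal node on the path take the goods below its off-path child. The claimant of the final leaf takes that leaf.

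**Lemma A.2.** *Let $\pi$ be planted.*

*(i) No off-path claimant holds a good in a weakly stable matching.*

*(ii) For every $\delta\in(0,\eta^2/20]$ there is a strict $\mu$ with $\|\mu-U\|_\infty\le\delta$ such that $m^*(\mu,\pi)$ gives a good to every claimant on the path.*

*Proof.* (i) Let $v$ be off the path and have height $h$. By Lemma A.1, at least $2^h=|G_v|$ of its P-players hold no module arm. If a claimant of $v$ holds a good, one of these P-players is unmatched and blocks with that good.

(ii) Combine the path assignment, a matching $I(k,j)$ at a witness in each path module, and any weakly stable matching of each other module on its own arms. Call the result $W$. A blocking pair could only join a good to a player of an off-path node $v$. But every good in $G_v$ is held by a claimant of a proper ancestor of $v$, who has higher rank. So $W$ is weakly stable.

Choose $\mu$ so that each player's partner in $W$ is first within its class. Extend $W$ by a stable matching between the unmatched players and the unmatched arms. No listed pair blocks the extension, because it would block $W$. An unlisted pair can block only if both members were unmatched in $W$, and the choice of extension excludes this. So the extension is stable, and every player weakly prefers $m^*$ to it. ∎

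**Proof of (a).** Use the path assignment, use $I(1,1)$ in every module, and complete the matching arbitrarily. Module players and path claimants receive at least $1-\eta$, while their shares are at most $1$. By Lemma A.2(i), every other player has share at most $\eta/2+\eta^2/10$. It receives at least $\eta/2-\eta^2/10$, which is at least $1-\eta$ times its share. This matching depends only on $\pi$, which also justifies Remark 4.1.

**Proof of (b).** Put $\delta=\min\{\eta^2/20,\ \eta/(3\sqrt{NT})\}$, and fix a strict $\mu^0$ within $\delta$ of $U$. The *baseline* experiment runs the algorithm with means $\mu^0$ and a random profile. In this profile each cell independently has $(x_{kj},y_{kj})$ uniform on $\{(1,0),(0,1)\}$.

*Step 1: the algorithm probes few cells.* A round *probes* $(k,j)$ if the two highest-ranked proposers at $a_j$ are $p_k,q_k$, or the two highest-ranked proposers at $b_j$ are $p'_k,q_k$. These pairs are adjacent in the rankings. Hence the proposals alone determine whether a round probes a cell, and the cell's bits affect no other round. At the first probe of a cell, each of the two players is therefore accepted with conditional probability $1/2$.

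Fix a team and a member $w$. The *line* of an arm is its row if $w$ is a P-player, and its column otherwise. Define three counts:

- $A_w$ counts changes of line between consecutive acceptances of $w$. Each such change costs $\kappa$.
- $V_w$ counts changes of line along the sequence of first probes of the team's cells in which $w$ is one of the two players.
- $R_w$ counts the *remote* probes in that sequence. A probe is remote if $w$ has never been accepted, or if its latest acceptance was on another line.

At a remote probe, $w$ is accepted with conditional probability $1/2$, so $\mathbb ER_w\le2(\mathbb EA_w+1)$. Suppose that two consecutive probes in the sequence lie on different lines. Then one of them is remote, or else the line of $w$'s latest acceptance changed between them. Thus $V_w\le2R_w+A_w$, and
$$\mathbb EV_w\le5\,\mathbb EA_w+4 .$$

Two successive first probes of team $k$ at $a$-arms use different arms, so they differ in row or in column. They therefore account for a change counted by $V_{p_k}$ or by $V_{q_k}$. The same holds for $b$-arms with $p'_k$ in place of $p_k$. So the team probes at most $2+V_{p_k}+V_{p'_k}+2V_{q_k}$ cells, which has expectation at most $26+10\sum_w\mathbb EA_w$.

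Summing over the $Mn\le K/8$ teams, the total number $Q$ of probed cells satisfies
$$\mathbb EQ\le\frac{10B\cdot\mathrm{OPT}_{\rm par}}\kappa+26Mn\le\frac{24BK^2}\kappa .$$

*Step 2: planting.* There are $(d+2)2^{d-1}$ claimants and only $2^d$ goods. So in the baseline, some claimant $i$ holds a good for an expected fraction at most $2/(d+2)$ of the rounds. Fix a root-to-leaf path through its node. In each module on this path, choose a uniformly random cell, independently of the baseline experiment, and set both of its bits to $1$. The resulting profile is planted.

Couple the planted and baseline runs, both with means $\mu^0$. They agree until a chosen cell is probed. Since $n\ge K/(16M)$, this happens with probability at most
$$\frac{\mathbb EQ}{n^2}\le\frac{6144M^2B}\kappa .$$
By averaging, there is a fixed planted $\pi$ under which $i$ holds a good for an expected fraction at most $2/(d+2)+6144M^2B/\kappa$ of the rounds.

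*Step 3: breaking the ties.* Take $\mu$ from Lemma A.2(ii). Then $(\mu,\pi)\in\mathcal F$ and $\mu_{i,m_i^*}\ge1-\eta$. At most $NT$ rewards are observed, and their means differ by at most $2\delta$ between $\mu^0$ and $\mu$. The two runs therefore have KL divergence at most $2\delta^2NT$. By Pinsker's inequality their total variation distance is at most $\delta\sqrt{NT}\le\eta/3$.

In a round without a good, player $i$ has mean reward at most $0.6\eta$. Adding these two terms to the bound of Step 2 proves (b). ∎

### A.2 Proof of Corollary 4.2

For (a), take $d=1$, $M=4$ and $\eta=0.01$. The hypothesis gives $K\ge\kappa^2\ge10^{12}$, so $M\le K/8$. The average reward in Theorem 4.1(b) is below $0.776$, whereas $0.8(1-\eta)=0.792$.

For (b), take $d=\lfloor\log_{16}(\kappa/B)\rfloor\ge1$ and $\eta=\min\{0.01,1/d\}$. Then $M\le4^d\le\sqrt\kappa\le K/8$, and $M^2B/\kappa\le(d+1)^24^{-d}$. The average reward is thus $O(1/d)$, while the stable reward is at least $0.99$. ∎

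### A.3 Proof of Theorem 5.1

For (a), all players follow the tour of a player $j$ that minimizes $L_j$. At each arm, the players who designate it propose together, and the winner withdraws after each round. This takes at most $ND$ rounds and costs player $i$ at most $\gamma L_j\le\gamma L_i$.

For (b) we need two scheduling lemmas. A *request* $(i,a,S)$, with $i\notin S$, is served by a comparison at $a$ between its owner $i$ and any one member of $S$.

**Lemma A.3.** *Suppose that every request has $|S|=u\ge1$ and that every player owns at most $R$ requests. Then all requests can be served, in one round each, with every marker traveling $O(\sqrt{R/u}+\log N)$.*

*Proof.* We construct the schedule offline as a sequence of *sweeps*. In a sweep, each marker moves to an offset $\theta_i$ and then goes once around its circle. All markers move at unit speed on a common clock, so player $i$ passes arm $a$ at clock time $t_i(a)=\varphi_i(a)-\theta_i\pmod1$. This movement has length at most $3/2$.

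In each sweep, every player is independently a *host* or a *guest*, each with probability $1/2$. Hosts draw independent uniform offsets. A guest $i$ with $r\ge1$ pending requests sets
$$\rho=\frac1{2\sqrt{u\max\{r,u\}}},\qquad \omega=2\rho u=\min\{1,\sqrt{u/r}\}.$$
It serves $(i,a,S)$ if some host $j\in S$ has $t_j(a)$ within circular distance $\rho$ of $t_i(a)$. To do so, we pause the clock at $t_j(a)$ while $i$ moves to $a$, is compared with $j$, and moves back. Each guest sees the hosts' offsets and chooses $\theta_i$ to serve as many of its requests as possible.

Each detour has length at most $2\rho\le1/\sqrt{ur}$. Over all sweeps, a player's detours therefore total at most
$$\sum_{r=1}^R\frac1{\sqrt{ur}}\le2\sqrt{R/u}.$$

It remains to bound the number of sweeps. Condition on the earlier sweeps and on $i$ being a guest. For a pending request, let $\ell$ be the measure of the set of offsets $\theta_i$ that would serve it. This set is a union of at most $u$ arcs of length $2\rho$, so $\ell\le\omega$. For a fixed offset, each member of $S$ is a suitable host independently with probability $\rho$. Hence
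$$\mathbb E\ell=1-(1-\rho)^u\ge1-e^{-\omega/2}\ge3\omega/8 .$$

The average of $\ell$ over the pending requests of $i$ lies in $[0,\omega]$ and has mean at least $3\omega/8$. It is therefore at least $\omega/8$ with probability at least $2/7$. In that event, some offset serves at least $r\omega/8$ requests. So in each sweep, with conditional probability at least $1/7$, player $i$ serves at least $\min\{r,\sqrt{ur}\}/8$ requests. Call such a sweep successful.

While $r\ge u$, a success lowers $\sqrt{r/u}$ by at least $1/16$. While $r<u\le N$, it multiplies $r$ by at most $7/8$. Thus $s_0=\lceil16\sqrt{R/u}+8\ln N\rceil+1$ successes serve all requests of $i$. By a Chernoff bound, $56s_0$ sweeps contain fewer than $s_0$ successes with probability at most $e^{-3s_0}<1/N$. A union bound over the players shows that a complete schedule with $56s_0$ sweeps exists. ∎

**Lemma A.4.** *If every player owns at most $R$ searches, then all searches can be completed, in $O(\log N)$ rounds each, with every marker traveling $O(\sqrt R+\log^2N)$.*

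*Proof.* The *candidates* of a search are the list members whose order relative to the owner is still unknown. They form an interval of the list. Run stages with $v=N,\frac34N,(\frac34)^2N,\dots$ as long as $v\ge1$. We maintain that every search has at most $v$ candidates at the start of the stage.

A search with $w>3v/4$ candidates sets aside its highest $\lfloor w/4\rfloor$ and its lowest $\lfloor w/4\rfloor$ candidates. It forms a request from $u=\lceil3v/8\rceil$ of the remaining ones, of which there are at least $w/2$. A comparison with any of these leaves fewer than $3w/4$ candidates, so the invariant is preserved.

By Lemma A.3, the stage requires travel $O(\sqrt{R/v}+\log N)$. Summing over the $O(\log N)$ stages gives the claim. ∎

We now analyze Algorithm 1. By downward induction, after iteration $j$ each arm's ranking of its $E_j$-players is known. So the output is always correct.

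Fix $i$ and $j$. If $(i,a)\in E_j\setminus E_{j+1}$, let $Z_a$ be the number of players that step (i) places in the gap of $i$ at arm $a$, including $i$. Otherwise let $Z_a=0$. In each of the two steps, player $i$ owns at most $R_{ij}=\sum_aZ_a$ searches.

Condition on $(i,a)\in E_j$, an event of probability $2^{-j}$ for a designated pair.

- If $j<J$, then $Z_a$ is stochastically at most $1+Y+Y'$. Here $Y,Y'$ are independent with $\Pr(Y\ge t)=\Pr(Y'\ge t)=2^{-t}$, so $\mathbb E(3/2)^Y=2$.
- If $j=J$, then $Z_a-1$ is binomial with mean at most $1$, so $\mathbb E(3/2)^{Z_a-1}\le e^{1/2}$.

In both cases the conditional mean of $(3/2)^{Z_a}$ is at most $6$. Samples at different arms are independent, so
$$\mathbb E(3/2)^{R_{ij}}\le(1+5\cdot2^{-j})^D\le\exp(5D2^{-j}).$$

By Markov's inequality and a union bound, with probability at least $1-e^{-\lambda}$ we have $R_{ij}=O(D2^{-j}+\lambda+\log D)$ for all $i$ and $j$. Lemma A.4 then bounds the travel of every marker by
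$$\sum_{j=0}^JO\big(\sqrt{D2^{-j}}+\sqrt\lambda+\log^2D\big)=O(\sqrt D+\sqrt\lambda\log D).$$
Integrating this tail bound gives the expected cost. Jensen's inequality gives $\mathbb ER_{ij}=O(D2^{-j})$, so the expected number of rounds is $O(ND\log D)$. ∎

### A.4 Proof of Theorem 5.2

For (a) and (b), first use Lemma B.2 to collect $s=\lceil(T/K)^{2/3}(\log T)^{1/3}\rceil$ samples of every pair. Put $\varepsilon=\sqrt{6\log T/s}$, so that $2\varepsilon\le\varepsilon_T$. This exploration costs $O(1)$ tours and takes $O(Ks)$ rounds.

The empirical means satisfy $\|\hat\mu-\mu\|_\infty\le\varepsilon$ except with probability $2NK/T^3$. The exception contributes $O(NK/T^2)$ to the regret, so we assume below that it does not occur. Both algorithms end by playing one matching until the horizon, which costs at most one more switch.

**Proof of (a).** Learn $\pi$ by Theorem 5.1 with $D=K$, using its part (a) if $\gamma\le\sqrt K$ and its part (b) otherwise. Find the largest $\hat\alpha\le1$ for which some distribution over matchings gives every player $i$ an expected $\hat\mu$-value of at least $\hat\alpha\,s_i^\varepsilon(\hat\mu,\pi)-\varepsilon$. Draw one matching from this distribution.

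By Definition 2,
$$\mu_{i,m_i^*}\le s_i^\varepsilon(\hat\mu,\pi)\le s_i^{2\varepsilon}(\mu,\pi).$$
The distribution that attains $\alpha_{2\varepsilon}(\mu,\pi)$ is therefore feasible, and so $\hat\alpha\ge\alpha_{2\varepsilon}\ge\alpha$. Each player's expected reward in the drawn matching is at least $\alpha\mu_{i,m_i^*}-2\varepsilon$. The regret is $O(Ks+\varepsilon T+NK\log K)$, as claimed.

**Proof of (b).** Run Algorithm 2 and play its output.

*Cost.* Within an epoch, let $n_k$ be the number of players that ever reach level $k$. A pivot at level $k$ is drawn by a holder of level at least $k$, and each player is a holder at most $\Gamma$ times. A player needs $2\Gamma$ draws at level $k$ to advance. Hence $2\Gamma n_{k+1}\le\Gamma n_k$. So no level exceeds $\log_2N$, and no player is a pivot more than $2\Gamma\Lambda$ times in the epoch.

Split the pivots of a trial into at most $2\Gamma\Lambda$ batches, with each player acting as pivot at most once per batch. In a batch, the pivots move to their arms. Then the players take turns going once around their circles, and each is compared with every pivot other than itself. Every marker travels at most $3/2$ per batch. The total travel is $O(\Gamma^2\Lambda^2)=O(\log^6N)$, and the number of rounds is at most $\Lambda\Gamma N^2=O(N^2\log^3N)$.

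*Hits.* Player $i$ is *hit* in a trial if, at arm $m_i^*$, some holder other than $i$ lies in the block of $i$ before the refinement. We claim that, given any history, $i$ is hit at most $4\Lambda^2$ times in expectation during an epoch.

Let $Y_k$ count the players other than $i$ that lie in this block and have level at most $k$. Blocks only split and levels only rise, so $Y_k$ never increases during the epoch.

In a trial with a hit, consider the first such holder, and let $k$ be its level when it draws. It draws uniformly from a set that contains $x$ players other than $i$, where $1\le x\le Y_k$. If the pivot is $i$, then $Y_k$ becomes $0$. Otherwise, at least $y\ge x/2$ of these players lie on one side of $i$ in the arm's ranking. With probability at least $1/4$, the pivot is among the $\lceil y/2\rceil$ of them closest to $i$. In that event, more than $y/2\ge x/4$ of them leave the block of $i$.

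So each hit, with conditional probability at least $1/4$, reduces some positive $Y_k$ to at most three quarters of its value. There are at most $\Lambda$ levels, and each $Y_k$ admits at most $\Lambda$ such reductions. This proves the claim.

*Progress.* Let $v_i^t$ be the value of $v_i$ after epoch $t$, and put
$$\mathcal U_t=\{i:\hat\mu_{i,m_i^*}>v_i^t+2\varepsilon t\}.$$
Then $\mathcal U_0$ contains all players and $\mathcal U_t\subseteq\mathcal U_{t-1}$.

Let $i\in\mathcal U_t$. The arm $a=m_i^*$ was acceptable to $i$ in epoch $t$, and $i$ strictly prefers it under $\hat\mu$ to its outcome in the selected trial. By stability of that trial's assignment, $a$ has two holders that are ranked above $i$ in the completed order.

Suppose that $i$ is not hit in this trial. Then both holders truly outrank $i$ at $a$. For each such holder $h$, stability of $m^*$ gives $\mu_{h,m_h^*}>\mu_{h,a}$. Since $a$ was acceptable to $h$,
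$$\hat\mu_{h,m_h^*}>\hat\mu_{h,a}-2\varepsilon>v_h^{t-1}+2\varepsilon(t-1).$$
Thus $h\in\mathcal U_{t-1}$. Different players $i$ have different arms $m_i^*$, and hence different holders. If $F$ members of $\mathcal U_{t-1}$ are hit in the selected trial, it follows that
$$2(|\mathcal U_t|-F)\le|\mathcal U_{t-1}|.$$

The trial is selected uniformly. Given the earlier epochs, $\mathbb EF\le|\mathcal U_{t-1}|\cdot4\Lambda^2/\Gamma=|\mathcal U_{t-1}|/4$. Therefore $\mathbb E|\mathcal U_t|\le\frac34\mathbb E|\mathcal U_{t-1}|$, and $\mathcal U_\Lambda$ is empty with probability at least $1/2$.

When $\mathcal U_\Lambda$ is empty, every player has an award of true value at least $\mu_{i,m_i^*}-(2\Lambda+2)\varepsilon$. Each arm is the award of at most $2\Lambda$ players. So the expected reward in the final matching is at least $\mu_{i,m_i^*}/(4\Lambda)-\varepsilon$, which gives the regret bound.

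**Proof of (c).** Apply Lemma B.2 in phases with $s=1,2,4,\dots$ samples per pair, using confidence intervals of radius $\sqrt{6\log T/s}$. As in Kong & Li (2023), stop when the intervals determine every player's ordered list of top $N$ arms. There are $O(\log T)$ phases, and each costs $O(1)$ tours.

All intervals are correct except with probability $2NK/T^2$. If they are correct, exploration stops once $s>96\log T/\Delta^2$, after $O(K\log T/\Delta^2)$ rounds.

Each player then designates its top $N$ arms. Apply Theorem 5.1 with $D=N$, using its part (a) if $\gamma\le\sqrt N$. Otherwise use its part (b) with $\lambda=\log T$, and note that
$$\sqrt N+\sqrt{\log T}\,\log N=O(\sqrt N+\log T).$$
If the next comparison could exceed this allowance, all players stay idle from then on. This happens with probability at most $1/T$.

In the Gale–Shapley algorithm no player is rejected by $N$ arms, because those arms would be held by $N$ other players. So the learned rankings determine $m^*$, which is computed offline and played for the remaining rounds. Adding the expected lengths of the two learning stages and the contributions of the two failure events gives the stated regret. ∎

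## B Technical Lemmas

**Lemma B.1 (Leighton, Maggs & Rao, 1994).** *Suppose that packets follow given edge-simple paths of length at most $\ell$, and that each edge lies on at most $c$ paths. If waiting is allowed, there is a schedule of length $O(c+\ell)$ in which each edge is crossed by at most one packet per step.*

**Lemma B.2.** *For every integer $s\ge1$, all players can collect $s$ samples of every arm in $O(Ks)$ rounds, with player $i$ paying at most $\frac32L_i$.*

*Proof.* Represent each arm by a directed edge. Join these edges in the order of player $i$'s tour, using connecting edges private to $i$. The resulting $N$ paths have length less than $2K$ and congestion $N$. Apply Lemma B.1 and stretch each step to $s$ rounds. A player proposes to an arm while its packet crosses that arm's edge, and is idle otherwise. No collisions occur. Reaching the first arm costs at most $L_i/2$, and following the tour costs at most $L_i$. ∎
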